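# A Tail Dichotomy for Long-Term Forecasting of Ergodic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman operator methods learn one step of a dynamical system from snapshot pairs and iterate it to forecast the law of the state. We give a necessary and sufficient condition for forecasts to be consistent uniformly over all future times, in every choice of coordinates: the past or the future tail σ-field of the system must be trivial. Under this condition, centered kernel ridge regression succeeds with every universal kernel, with no spectral gap, mixing rate or source condition. When the condition fails, this estimator fails for a generic kernel. Moreover, *every* forecaster that is consistent at fixed horizons on a class of elementary noisy chains then fails on an isomorphic copy of the system. This applies to all invertible ergodic maps, including the cat map. Finally, if two independent successors of each state are observed, one forecaster is uniformly consistent for all mixing systems.

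## 1 INTRODUCTION

A learned model of a dynamical system is usually fitted to single transitions and then run for many steps. In climate modelling or molecular simulation, the object of interest is the whole path of a distribution from its initial condition to equilibrium. It is therefore important to know when one-step data determine this path with an error that vanishes uniformly in time.

Most guarantees for Koopman operator learning concern one step [2, 3, 4] or a finite horizon [5, 6, 7]. Inzerilli, Kostic, Novelli, Lounici and Pontil [1] addressed the infinite horizon with their deflate-learn-inflate (DLI) method. It removes the invariant measure, learns the remaining dynamics from centered features, and restores the invariant measure afterwards. Their bounds require the Koopman operator to have spectral radius below one on mean-zero functions and to preserve the hypothesis space. The first requirement excludes many slowly mixing chains. It also excludes every nontrivial deterministic system, since its Koopman operator is an isometry.

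On the negative side, adversarial constructions limit the computation of Koopman spectra [8], and classical results limit estimation from one ergodic trajectory [9, 10]. The problem studied here is of a different kind. The snapshots are independent and every fixed horizon can be learned, so that only uniformity in time is in question.

**Contributions** (i) We characterize long-term forecastability by the triviality of one tail σ-field (Thm. 1). (ii) We prove an infinite-horizon bound for DLI that needs no assumption on the dynamics, and that vanishes under the tail condition (Thm. 2). (iii) For every ergodic system that violates the condition, we prove an impossibility theorem for arbitrary forecasters (Thm. 3), and show that DLI fails in the original coordinates for a generic continuous kernel (Thm. 4). (iv) We show that a second successor of each state makes all mixing systems forecastable (Thm. 5).

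**Paper Organization** Sec. 2 fixes the setting and Sec. 3 states the dichotomy. Secs. 4 and 5 treat its two sides, Sec. 6 treats twin snapshots, and Sec. 7 gives examples. The longer proofs are in the supplementary material.

**Notations** The state space $\mathcal X$ is compact metric, and $\pi$ is a non-atomic Borel probability measure on it. We write $L^2=L^2(\pi)$, and $L^2_0$ for its mean-zero subspace. A *Markov operator* is a positivity-preserving operator $P$ on $L^2$ with $P1=P^*1=1$. It is a contraction and is given by a transition kernel preserving $\pi$. Its *pair law* is $\lambda_P(dx,dy)=\pi(dx)P(x,dy)$, and $P$ *has a density* if $\lambda_P\ll\pi\otimes\pi$.

## 2 FORECASTING FROM SNAPSHOTS

**Background.** A system is a stationary Markov chain $(X_t)_{t\in\mathbb Z}$ with marginal $\pi$, possibly deterministic. We identify it with its Koopman operator $Af(x)=\mathbb E[f(X_1)\mid X_0=x]$. It is *ergodic* if only constants satisfy $Af=f$, and *mixing* if $A^t\to0$ weakly on $L^2_0$. Initial laws have the form $\mu_0=q\pi$ with $q\in L^2$. They evolve as $\mu_t=q_t\pi$, where $q_t=A^{*t}q$.

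Let $k$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. We assume:

**(UK)** *Universal kernel.* The kernel is continuous, $k(x,x)\le1$, and $\mathcal H$ is dense in $C(\mathcal X)$.

A measure $\mu$ has the embedding $k_\mu=\int k(\cdot,x)\mu(dx)$. Errors are measured by the maximum mean discrepancy $\|\mu-\nu\|_{\mathcal H^*}=\|k_\mu-k_\nu\|_{\mathcal H}$.

**Forecasters.** The data are $n$ independent pairs $(x_i,y_i)\sim\lambda_A$. A *forecaster* is any measurable rule that turns the data into estimates $k_{\hat\mu_t}\in\mathcal H$, $t\ge1$. It may use independent randomness and may know $\pi$ and $\mu_0$.

A forecaster is *short-term consistent* for $A$ if $\|\hat\mu_t-\mu_t\|_{\mathcal H^*}\to0$ in probability for each $\mu_0$ and $t$. It is *long-term consistent* for $A$ if, for each $\mu_0$,
$$\mathrm{err}_n:=\sup_{t\ge1}\|\hat\mu_t-\mu_t\|_{\mathcal H^*}\longrightarrow0\quad\text{in probability.}$$

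**The DLI Forecaster.** Define $S:\mathcal H\to L^2_0$ by $Sh=h-\pi(h)$. It is a compact contraction with dense range. Put $C=S^*S$ and $T=S^*AS$.

Let $\hat S_xh$ be the vector $n^{-1/2}(h(x_i))_{i\le n}$ with its mean subtracted, and define $\hat S_y$ likewise. Put $\hat C=\hat S_x^*\hat S_x$, $\hat C'=\hat S_y^*\hat S_y$ and $\hat T=\hat S_x^*\hat S_y$. Let $\hat\pi$ be the empirical law of the $y_i$, and $\hat\mu_0$ that of $n$ independent draws from $\mu_0$. By DLI we always mean the ridge version from [1]:
$$\hat G=(\hat C+\gamma)^{-1}\hat T,\qquad k_{\hat\mu_t}=k_{\hat\pi}+\hat G^{*t}(k_{\hat\mu_0}-k_{\hat\pi}).\tag{1}$$
It uses $\pi$ and $\mu_0$ only through samples. We fix a deterministic sequence $\gamma=\gamma_n>0$ satisfying:

**(RS)** *Regularization schedule.* $\gamma_n\to0$ and $\gamma_n\sqrt n\to\infty$.

## 3 THE TAIL DICHOTOMY

The future and past tails of the system are
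$$\mathcal T^+=\bigcap_t\sigma(X_s:s\ge t),\qquad \mathcal T^-=\bigcap_t\sigma(X_s:s\le -t).$$

**(TT)** *Trivial tail.* At least one of $\mathcal T^-$ and $\mathcal T^+$ is trivial.

Equivalently, $A^t\to0$ strongly on $L^2_0$, or $A^{*t}\to0$ strongly on $L^2_0$ (App. A). These properties are classical for Markov chains [11, 12], and define the classes $C_{0\cdot}$ and $C_{\cdot0}$ of Sz.-Nagy and Foias [13]. No rate is required.

**Copies.** Let $\mathrm{Aut}(\pi)$ be the group of invertible $\pi$-preserving maps, modulo null sets. It is Polish under convergence in measure [16]. For $\Phi\in\mathrm{Aut}(\pi)$, set $U_\Phi f=f\circ\Phi$ and $P^\Phi=U_\Phi^*PU_\Phi$. The *copy* $A^\Phi$ is the system $\Phi(X_t)$, that is, the same dynamics in other coordinates.

**Reference Chains.** We ask a forecaster to handle at least some elementary noisy systems. Fix Markov operators $L_j$ with densities such that $L_j\to I$ strongly, and put
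$$\mathcal R=\{L_j^*PL_j:\ j\ge1,\ P\text{ a Markov operator}\}.$$
For example, let $L_jf=(1-1/j)E_jf+\pi(f)/j$.

- If $E_j$ averages over the cells of finer and finer finite partitions, the chains in $\mathcal R$ have positive, piecewise constant transition densities.
- If $\pi$ is Lebesgue measure on a torus and $E_j$ is the Fejér mean, their transition densities are positive trigonometric polynomials.

In both cases every reference chain has finite rank and a spectral gap.

**Theorem 1.** *Let $A$ be ergodic. Fix a kernel satisfying (UK), a schedule satisfying (RS), and a reference class $\mathcal R$. The following are equivalent.*

*(a) $A$ satisfies (TT).*

*(b) DLI is long-term consistent for $A$ with every kernel satisfying (UK).*

*(c) DLI with the fixed kernel is long-term consistent for every copy of $A$.*

*(d) Some forecaster is short-term consistent on $\mathcal R$ and long-term consistent for every copy of $A$.*

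The forecaster in (d) may be designed with full knowledge of $A$. So, among methods that handle the reference chains, none covers an isomorphism class that DLI does not already cover.

*Proof.* Condition (TT) passes to copies, so Thm. 2 gives (a)⇒(b) and (a)⇒(c). It also shows that DLI is short-term consistent for every system, which gives (c)⇒(d). Thm. 3 gives (d)⇒(a), and Thm. 4 gives (b)⇒(a). ∎

## 4 FORECASTING BOUNDS WITHOUT A GAP

Let $\varepsilon$ be the largest of
$$\|\hat C-C\|,\quad\|\hat C'-C\|,\quad\|\hat T-T\|,\quad\|k_{\hat\pi}-k_\pi\|,\quad\|k_{\hat\mu_0}-k_{\mu_0}\|.$$
With probability at least $1-\delta$, we have $\varepsilon\le3\big(1+\sqrt{2\ln(6/\delta)}\big)/\sqrt n$ (App. A).

On $L^2_0$ define the ridge filter $F=SS^*(SS^*+\gamma)^{-1}$. It satisfies $\|F\|\le1/(1+\gamma)$, and $F\to I$ strongly as $\gamma\to0$. The next lemma shows that sampling errors do not accumulate over time, whatever the dynamics.

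**Lemma 1.** *If $2\varepsilon\le\gamma\le1/2$, then for all $t\ge0$,*
$$\|\hat G^t\|\le(2\gamma)^{-1/2},\qquad\|S\hat G^t-(FA)^tS\|\le2\varepsilon/\gamma .$$

The proof, in App. B.1, shows that the ridge penalty makes the forward and adjoint iterates square-summable in time. This takes the place of the resolvent estimates in [1].

**Theorem 2.** *Let $A$ be any Markov operator. If $2\varepsilon\le\gamma\le1/2$, then for every integer $\tau\ge1$,*
$$\mathrm{err}_n\le4\|q\|\,\frac\varepsilon\gamma+\min\{\beta^-_\tau,\beta^+_\tau\},$$
*where*
$$\beta^-_\tau=\|q\|\Big(\sum_{s=1}^{\tau}\|(I-F)A^sS\|+2\|A^\tau S\|\Big),\qquad
\beta^+_\tau=\sum_{s=0}^{\tau-1}\|(I-F)(q_s-1)\|+2\|q_\tau-1\| .$$
*Under (UK) and (RS), DLI is short-term consistent for every system, and long-term consistent for every system satisfying (TT).*

*Proof.* We have $k_{\mu_t}=k_\pi+S^*A^{*t}(q-1)$. Also $k_{\hat\mu_0}-k_{\hat\pi}=S^*(q-1)+e$ with $\|e\|\le2\varepsilon$. Hence
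$$k_{\hat\mu_t}-k_{\mu_t}=(k_{\hat\pi}-k_\pi)+\hat G^{*t}e+(S\hat G^t-A^tS)^*(q-1).\tag{2}$$
Put $b_t=S^*[(A^*F)^t-A^{*t}](q-1)$. Since $\|q\|\ge\max\{1,\|q-1\|\}$, Lem. 1 gives
$$\sup_t\|k_{\hat\mu_t}-k_{\mu_t}-b_t\|\le\varepsilon+\frac{2\varepsilon}{\sqrt{2\gamma}}+\frac{2\varepsilon\|q\|}{\gamma}\le\frac{4\|q\|\varepsilon}\gamma.\tag{3}$$

For $t\le\tau$, the identities
$$(FA)^t-A^t=\sum_{s=1}^t(FA)^{t-s}(F-I)A^s,$$
$$(A^*F)^t-A^{*t}=\sum_{s=0}^{t-1}(A^*F)^{t-1-s}A^*(F-I)A^{*s}$$
bound $\|b_t\|$ by the sum term of $\beta^-_\tau$ and by that of $\beta^+_\tau$, respectively. For $t>\tau$, contractivity gives
$$\|(FA)^tS-A^tS\|\le\|(FA)^\tau S\|+\|A^\tau S\|\le\|(FA)^\tau S-A^\tau S\|+2\|A^\tau S\|.$$
The same argument applies to $(A^*F)^t(q-1)$. This proves the bound.

By (RS), $\varepsilon/\gamma\to0$ in probability. For fixed $\tau$, both sums vanish as $\gamma\to0$, because $F\to I$ strongly and $S$ is compact. This gives short-term consistency. Under (TT), either $\|A^\tau S\|\to0$, again by compactness, or $\|q_\tau-1\|\to0$. Letting $n\to\infty$ and then $\tau\to\infty$ completes the proof. ∎

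**Remark 1.** This proof works on any state space, for a measurable kernel bounded by one whose space $\mathcal H$ is separable and dense in $L^2$. It therefore covers the Gaussian kernel on $\mathbb R^d$.

## 5 LOWER BOUNDS

The obstruction is easiest to see for an invertible map. Suppose that a sensor, about once in $2N$ readings, reports the state as it was $N$ steps earlier. Its snapshot pairs are almost always correct. Yet the Markov chain with that pair law sends a fixed fraction of any initial distribution back to its starting position at time $N$. A short-term consistent forecaster must eventually predict this revival.

We will imitate such a sensor by a change of coordinates, in which no revival occurs. The first step is to find a substitute for "$N$ steps earlier" in a stochastic system.

**Lemma 2.** *Let $A$ be ergodic and violate (TT). Then $\mathbb P(X_0=X_1)=0$. Moreover, there are Markov operators $(M_j)_{j\in\mathbb Z}$, a bounded probability density $q$ and a set $E$ such that*
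$$AM_j=M_jA=M_{j+1},\qquad\langle q,M_01_E\rangle>0.9,$$
*and the set $\mathcal N=\{N\ge1:\langle q,A^N1_E\rangle<0.02\}$ is infinite.*

The proof, in App. B.2, uses entropy theory to show that the two tails have a common factor.

The faulty sensor is now the Markov operator
$$K=\Big(1-\frac1{2N}\Big)I+\frac1{2N}M_{-N}.$$
Passing both members of a snapshot pair independently through $K$ produces the pair law of $K^*AK$. Expand $(K^*AK)^N$ and keep the $N$ terms in which one factor $K$ contributes $M_{-N}$, while all other factors $K$ and $K^*$ contribute $I$. The discarded terms preserve positivity, and $A^sM_{-N}A^{N-s}=M_0$. So, for every $f\ge0$,
$$(K^*AK)^Nf\ \ge\ \frac12\Big(1-\frac1{2N}\Big)^{2N-1}M_0f\ \ge\ \frac1{2e}M_0f.\tag{4}$$

**Theorem 3.** *Let $A$ be ergodic and violate (TT), and assume (UK). There are an initial law with bounded density and a constant $c>0$ with the following property. For every forecaster that is short-term consistent on $\mathcal R$, every neighbourhood of the identity in $\mathrm{Aut}(\pi)$ contains a map $\Phi$ such that, on the system $A^\Phi$,*
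$$\limsup_{n\to\infty}\ \mathbb P(\mathrm{err}_n>c)=1.$$

The proof is in App. B.3. It combines (4) with two classical devices: Baire category [16], and randomization at scales finer than the sample can resolve, as in no-free-lunch theorems [17].

The map $\Phi$ is only measurable. For DLI, however, no change of coordinates is needed. Let $\mathbb K$ be the complete metric space of continuous positive semidefinite kernels with $k(x,x)\le1$, under the supremum norm.

**Theorem 4.** *Let $A$ be ergodic and violate (TT), and assume (RS). There are an initial law and a residual set of kernels in $\mathbb K$ such that each of these kernels satisfies (UK), and DLI with that kernel satisfies $\limsup_n\mathbb P(\mathrm{err}_n>c_k)=1$ for some $c_k>0$.*

The proof is in App. B.4.

## 6 FORECASTING FROM TWIN SNAPSHOTS

Thm. 3 exploits the fact that pairs cannot distinguish noise from unresolved deterministic structure. Suppose instead that we observe independent triples $(x_i,y_i,y_i')$, where $y_i$ and $y_i'$ are conditionally independent successors of $x_i$. For a system known to be deterministic, one simply sets $y_i'=y_i$.

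Colbrook, Li, Raut and Townsend [6] used such data to estimate Koopman residuals, and residual certificates for forecasts are developed in [7]. We use this idea to decide when to stop iterating.

Let $\hat\Gamma=\hat S_y^*\hat S_{y'}$, which estimates $\Gamma=S^*A^*AS$, and put
$$\hat r_s^2=\big\|\hat G^{*(s-1)}\big(\hat\Gamma-\hat T^*\hat G-\hat G^*\hat T+\hat G^*\hat C\hat G\big)\hat G^{s-1}\big\|.$$
Let $\hat\tau$ be the largest integer $0\le\tau\le(\gamma_n\sqrt n)^{1/4}$ with $\tau\sum_{s=1}^\tau\hat r_s\le1$. The *stopped DLI* forecaster returns (1) for $t\le\hat\tau$, and $\hat\pi$ for $t>\hat\tau$.

**Theorem 5.** *Under (UK) and (RS), stopped DLI with twin snapshots is long-term consistent for every mixing system.*

*Proof.* Include $\|\hat\Gamma-\Gamma\|$ in the definition of $\varepsilon$. We still have $\varepsilon=O_{\mathbb P}(n^{-1/2})$, so we may work on the event $2\varepsilon\le\gamma\le1/2$.

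Put $Z_s=(AS-S\hat G)\hat G^{s-1}$. Then $\|Z_s\|^2$ is given by the formula for $\hat r_s^2$ with $\Gamma,T,C$ in place of $\hat\Gamma,\hat T,\hat C$. Lem. 1 therefore gives
$$\big|\hat r_s^2-\|Z_s\|^2\big|\le2\varepsilon/\gamma.$$
For fixed $s$, Lem. 1 and the proof of Thm. 2 give $\|S\hat G^s-A^sS\|\to0$ in probability. Hence $\hat r_s\to0$ for each $s$, and so $\hat\tau\to\infty$, in probability.

We have $A^tS-S\hat G^t=\sum_{s=1}^tA^{t-s}Z_s$. By (2), the error at times $1\le t\le\hat\tau$ is thus at most
$$\frac{2\varepsilon}{\gamma}+\|q\|\Big(\frac1{\hat\tau}+(\gamma\sqrt n)^{1/4}\sqrt{2\varepsilon/\gamma}\Big),$$
which tends to zero in probability. At later times it is at most $\varepsilon+\sup_{t>\hat\tau}\|S^*A^{*t}(q-1)\|$. This also tends to zero, because $A$ is mixing and $S^*$ is compact. ∎

## 7 EXAMPLES

**Stochastic systems.** Condition (TT) holds in each of the following cases, however slowly the system mixes.

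- The law of $X_t$ given $X_0=x$ converges weakly to $\pi$ for almost every $x$. Then $A^tf\to\pi(f)$ in $L^2$ for continuous $f$, and hence for all $f$. This includes all aperiodic positive Harris chains.
- The chain is ergodic and reversible, and $-1$ is not an eigenvalue. This follows from the spectral theorem.
- The chain is ergodic and stays in place with positive probability, as a Metropolis sampler with rejections does. This follows from Lem. 2.

Randomness and mixing together do not imply (TT). The product of the doubling map with its time reversal has two nontrivial tails.

**Deterministic systems.** Here $A$ is an isometry, so (TT) means $A^{*t}\to0$ strongly on $L^2_0$, which is exactness. DLI is therefore long-term consistent for the doubling map and the logistic map $4x(1-x)$, although neither has an $L^2$ spectral gap. Every invertible ergodic map falls on the other side of the dichotomy.

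**Two incompatible classes.** Take the two-dimensional torus with Lebesgue measure. Chains with positive trigonometric polynomial densities have a long-term consistent forecaster, by Thm. 2. So do the copies of the cat map, by Thm. 5 with $y_i'=y_i$. By Thm. 3, no forecaster using pairs is long-term consistent on the union of the two classes.

## 8 CONCLUSIONS

The triviality of one tail is the exact condition for coordinate-free long-term forecasting from snapshot pairs, among methods that handle elementary noisy chains. The DLI ridge estimator attains this boundary. Mixing systems beyond it become forecastable once twin snapshots, or the knowledge that the system is deterministic, are available.

We have not sought optimal rates under smoothness assumptions, and we have considered only independent snapshots. It remains open for which systems the map $\Phi$ in Thm. 3 can be chosen continuous.

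# Supplementary material

App. A collects standard facts. App. B proves Lems. 1 and 2 and Thms. 3 and 4.

## A Background

**Concentration.** Consider an average of $n$ i.i.d. Hilbert space vectors of norm at most one. By McDiarmid's inequality, it lies within $(1+\sqrt{2\ln(1/\delta)})/\sqrt n$ of its mean with probability at least $1-\delta$. Apply this to the three empirical embeddings (inputs, outputs and initial sample) and to the three uncentered second moments. Centering multiplies the error of a second moment by at most three. A union bound gives the estimate for $\varepsilon$ in Sec. 4.

**Tails.** For $f\in L^2_0$, the Markov property gives $\mathbb E[f(X_0)\mid X_s,\,s\ge t]=(A^{*t}f)(X_t)$. Reverse martingale convergence yields
$$\|A^{*t}f\|\to\|\mathbb E[f(X_0)\mid\mathcal T^+]\|.$$
Thus $A^{*t}\to0$ strongly on $L^2_0$ if $\mathcal T^+$ is trivial.

For $J\in\mathcal T^+$, we have $\mathbb P(J\mid X_t)=\mathbb P(J\mid X_s,\,s\le t)\to1_J$. Hence there are sets $B_t$ with
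$$\mathbb P\big(J\,\triangle\,\{X_t\in B_t\}\big)\to0\qquad(t\to\infty).\tag{5}$$
If $A^{*t}\to0$ strongly on $L^2_0$, then each $X_t$ is independent of $\mathcal T^+$, and (5) forces $\mathcal T^+$ to be trivial. Time reversal gives the corresponding statements for $\mathcal T^-$ and $A^t$.

**Entropy.** Let $\theta$ be the shift on path space, so that $X_t\circ\theta=X_{t+1}$. It is ergodic when $A$ is ergodic. We use two theorems about an invertible ergodic transformation $\theta$ of a standard probability space.

- *Rokhlin–Sinai* [14]. Suppose that $\mathcal F\subset\theta^{-1}\mathcal F$ and that the translates of the σ-field $\mathcal F$ generate the whole σ-field. Then every zero-entropy factor is measurable with respect to $\bigcap_{t\ge0}\theta^t\mathcal F$, modulo null sets.
- *Sinai* [15]. Every finite-alphabet Bernoulli shift whose entropy is at most that of $\theta$ is a factor of $\theta$.

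Applied to the path shift and its inverse, the first theorem shows that every zero-entropy factor is contained in both $\mathcal T^-$ and $\mathcal T^+$.

## B Proofs of Main Results

### B.1 Proof of Lemma 1

Write $\hat C_\gamma=\hat C+\gamma$ and $G=(C+\gamma)^{-1}T$. Then $SG=FAS$, so $SG^t=(FA)^tS$. The assumption gives $C\preceq\hat C_\gamma$ and $\hat C'\preceq\hat C_\gamma$. Fix unit vectors $h\in\mathcal H$ and $f\in L^2_0$.

**Population iterates.** For $h_s=G^sh$ and $s\ge1$,
$$\|Sh_s\|^2+\gamma\|h_s\|^2=\langle Sh_s,ASh_{s-1}\rangle\le\tfrac12\|Sh_s\|^2+\tfrac12\|Sh_{s-1}\|^2.$$
Summing gives $\sum_{s\ge0}\|h_s\|^2\le1+1/(2\gamma)\le1/\gamma$.

**Empirical iterates.** For $g_s=\hat G^sh$, the same computation gives
$$\|\hat S_xg_s\|^2+2\gamma\|g_s\|^2\le\|\hat S_yg_{s-1}\|^2.$$
The left side is at least $\|\hat S_yg_s\|^2$, because $\hat C'\preceq\hat C_\gamma$. So $\|\hat S_yg_s\|$ is nonincreasing, and $2\gamma\|g_s\|^2\le\|\hat S_yh\|^2\le1$ for $s\ge1$. This proves the first claim, which for $t=0$ follows from $\gamma\le1/2$.

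**Adjoint iterates.** Put $u_j=\hat C_\gamma^{-1}\hat G^{*j}S^*f$. Then $\hat C_\gamma u_{j+1}=\hat T^*u_j$, and hence
$$\langle u_{j+1},\hat C_\gamma u_{j+1}\rangle=\langle\hat S_yu_{j+1},\hat S_xu_j\rangle\le\langle u_{j+1},\hat C_\gamma u_{j+1}\rangle^{1/2}\|\hat S_xu_j\|.$$
Thus $\|\hat S_xu_{j+1}\|^2+\gamma\|u_{j+1}\|^2\le\|\hat S_xu_j\|^2$. Summing, and using $S^*S\preceq\hat C_\gamma$, we obtain
$$\gamma\sum_{j\ge0}\|u_j\|^2\le\langle u_0,\hat C_\gamma u_0\rangle=\|\hat C_\gamma^{-1/2}S^*f\|^2\le1.$$

**Conclusion.** We have $\hat G-G=\hat C_\gamma^{-1}[(\hat T-T)-(\hat C-C)G]$. Telescoping gives
$$\langle f,S(\hat G^t-G^t)h\rangle=\sum_{s=1}^t\big\langle u_{t-s},(\hat T-T)h_{s-1}-(\hat C-C)h_s\big\rangle.$$
By the Cauchy–Schwarz inequality in $s$, its modulus is at most $2\varepsilon/\gamma$. ∎

### B.2 Proof of Lemma 2

**A common factor.** Both tails are nontrivial and shift invariant, so each defines an invertible ergodic factor. We claim that there is a nontrivial invertible ergodic system $(Y,\nu,R)$ with factor maps $\psi_+$ and $\psi_-$ from path space, measurable with respect to $\mathcal T^+$ and $\mathcal T^-$ respectively.

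If both tail factors have positive entropy, Sinai's theorem provides a common Bernoulli factor. Otherwise one of them has zero entropy, and by Rokhlin–Sinai it is contained in the other. In that case take $Y$ to be this factor and $\psi_+=\psi_-$.

**Intertwining.** For $g\in L^2(\nu)$ put $Ug=g\circ R$ and
$$V_\pm g(x)=\mathbb E[g(\psi_\pm)\mid X_0=x].$$
The operators $V_\pm$ and their adjoints preserve positivity and constants. Stationarity and the Markov property give
$$(V_+g)(X_1)=\mathbb E[(Ug)(\psi_+)\mid X_1]=\mathbb E[(Ug)(\psi_+)\mid X_0,X_1].$$
Conditioning on $X_0$ gives $AV_+=V_+U$. In the same way $A^*V_-=V_-U^{-1}$, that is, $V_-^*A=UV_-^*$.

**The sets.** If $\nu$ is non-atomic, choose $D\subset Y$ with $\nu(D)=0.01$. Otherwise $Y$ is a cycle of length $p\ge2$, we have $\psi_+=\psi_-$, and we let $D$ be one point.

Put $\eta=\nu(D)/200$. By (5) and its time reversal, there are a time $t$ and sets $B,E$ such that, for every $N\in\mathbb Z$,
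$$\mathbb P\big(\{X_0\in B\}\triangle\{R^{-t}\psi_+\in D\}\big)<\eta,\qquad
\mathbb P\big(\{X_N\in E\}\triangle\{R^{N+t}\psi_-\in D\}\big)<\eta.\tag{6}$$
Define $q=1_B/\pi(B)$ and $M_j=V_+U^{j-2t}V_-^*$. These are Markov operators, and the intertwining relations give $AM_j=M_jA=M_{j+1}$.

The functions $V_+^*1_B$ and $U^{-2t}V_-^*1_E$ take values in $[0,1]$. By (6), both lie within $\eta$ of $U^{-t}1_D$ in $L^1(\nu)$. Therefore
$$\langle q,M_01_E\rangle\ge\frac{\nu(D)-2\eta}{\nu(D)+\eta}>0.9.$$

In the non-atomic case, the Cesàro means of $\langle q,A^N1_E\rangle$ converge to $\pi(E)<0.02$. In the cyclic case, (6) gives
$$\langle q,A^N1_E\rangle\le\frac{2\eta}{\nu(D)-\eta}<0.02$$
whenever $p$ does not divide $N+2t$. In both cases $\mathcal N$ is infinite.

**The diagonal.** Take a nontrivial $J\in\mathcal T^+$ and put $J'=J\triangle\theta^{-1}J$. Ergodicity gives $\mathbb P(J')>0$. By (5), the events $J$ and $\theta^{-1}J$ are approximated by $\{X_t\in B_t\}$ and $\{X_{t+1}\in B_t\}$. Hence
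$$\mathbb P(J'\cap\{X_t=X_{t+1}\})\to0.$$
By ergodicity, the Cesàro limit of this sequence is $\mathbb P(J')\,\mathbb P(X_0=X_1)$. Thus $\mathbb P(X_0=X_1)=0$. ∎

### B.3 Proof of Theorem 3

The argument is measure theoretic, so we identify $(\mathcal X,\pi)$, modulo null sets, with $\{0,1\}^{\mathbb N}$ under the uniform measure. Let $d\le1$ be its usual metric. The topology of $\mathrm{Aut}(\pi)$ is induced by $d(\Phi,\Phi')=\int d(\Phi x,\Phi'x)\,\pi(dx)$, and $\Phi\mapsto U_\Phi$ is strongly continuous. An *$\ell$-cell* is a cylinder of length $\ell$.

Attach independent fair bits $\xi(v)$ to all finite binary words $v$. The *$\ell$-scrambler* adds $\xi(x_1\dots x_i)$ to the digit $x_{i+1}$, modulo two, for every $i\ge\ell$. It is a random element of $\mathrm{Aut}(\pi)$ with two properties.

- Points in distinct $\ell$-cells are sent to independent uniform points of those cells.
- Any finite tuple of distinct points is sent to a tuple with an absolutely continuous law. Indeed, beyond a level at least $\ell$ that separates the points, all output digits are fresh independent fair bits.

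The following lemma shows that a random change of coordinates can imitate a noisy sensor.

**Lemma 3.** *Let $K$ be a Markov operator with a density. There are random maps $\Psi_m\in\mathrm{Aut}(\pi)$, whose laws depend measurably on $K$, with the following properties. Let $(w_1,\dots,w_r)$ be independent of $\Psi_m$, with almost surely distinct entries, each of law $\pi$.*

*(i) The law of $(\Psi_mw_i)_{i\le r}$ is absolutely continuous with respect to $\pi^{\otimes r}$.*

*(ii) As $m\to\infty$, the law of $(w_i,\Psi_mw_i)_{i\le r}$ converges in total variation to that of $(w_i,v_i)_{i\le r}$, where the $v_i\sim K(w_i,\cdot)$ are conditionally independent.*

*Proof.* Each $2m$-cell $u$ independently chooses an $m$-cell $v$ with probability $\langle1_u,K1_v\rangle/\pi(u)$. Since $K$ preserves $\pi$, the number of cells choosing $v$ has mean $2^m$ and variance at most $2^m$.

Redirect the surplus choices by a fixed rule, so that each $v$ is chosen exactly $2^m$ times. The expected proportion of redirected cells is at most $2^{-m/2}$.

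For each $v$, match the cells that chose it to its $2m$-subcells by an independent uniform bijection. Map each cell onto its match by replacing the prefix, and then apply an independent $2m$-scrambler. This defines $\Psi_m$. Its law depends on $K$ only through the finitely many choice probabilities, and the scrambler gives (i).

For (ii), condition on the $w_i$, supposed to lie in distinct $2m$-cells, and on all choices. The images then have the law of independent uniform points of the final $m$-cells, conditioned to occupy distinct $2m$-cells. Removing this last conditioning costs at most $r^22^{-m}$ in total variation. Undoing the redirections costs at most $r2^{-m/2}$ on average.

What remains is independent sampling from the density $\kappa_m$ obtained by averaging the density $\kappa$ of $K$ over products of $2m$-cells and $m$-cells. The distance in (ii) is therefore at most
$$\mathbb P(\text{two }w_i\text{ share a }2m\text{-cell})+r^22^{-m}+r2^{-m/2}+r\|\kappa_m-\kappa\|_{L^1}.$$
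All four terms vanish, the last by martingale convergence. ∎

We now prove the theorem.

**Step 1: false alarms.** Take $q,E,M_j,\mathcal N$ from Lem. 2. Choose $h\in\mathcal H$ with $\|q\|\,\|h-1_E\|_{L^2}\le0.01$. For every Markov operator $P$,
$$|\langle q,Ph\rangle-\langle q,P1_E\rangle|\le0.01.\tag{7}$$
Let $\mathcal U$ be an open neighbourhood of the identity, contained in the given one, on which
$$\langle q,M_0^\Phi1_E\rangle>0.9,\qquad\sup_{N\in\mathcal N}\langle q,(A^\Phi)^N1_E\rangle<0.03.\tag{8}$$
It exists because $\langle q,P^\Phi1_E\rangle=\langle U_\Phi q,PU_\Phi1_E\rangle$ is continuous in $\Phi$, uniformly over contractions $P$.

Say that the forecaster *raises an alarm* if $\langle k_{\hat\mu_N},h\rangle_{\mathcal H}>0.14$ for some $N\in\mathcal N$. Let $a_n:\mathcal X^{2n}\to[0,1]$ be the probability of an alarm given the data.

For $\Phi\in\mathcal U$, (7) and (8) show that the true value $\mu_N(h)$ is below $0.04$ for all $N\in\mathcal N$. An alarm then implies $\mathrm{err}_n>c:=0.1/\|h\|_{\mathcal H}$. It suffices to find $\Phi\in\mathcal U$ with
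$$\limsup_n\int a_n\,d\lambda_{A^\Phi}^{\otimes n}=1.\tag{9}$$

**Step 2: a Polish space of priors.** For a probability measure $\Lambda$ on $\mathrm{Aut}(\pi)$, let
$$Q_n^\Lambda=\int\lambda_{A^\Phi}^{\otimes n}\,\Lambda(d\Phi).$$
Let $\mathbb M$ consist of those $\Lambda$ on $\mathcal U$ with $Q_n^\Lambda\ll\pi^{\otimes2n}$ for all $n$. Give it the topology of weak convergence of $\Lambda$ together with total variation convergence of every $Q_n^\Lambda$.

This embeds $\mathbb M$ in the Polish space $\mathcal P(\mathcal U)\times\prod_nL^1(\pi^{\otimes2n})$. The image is closed, because $\Lambda\mapsto Q_n^\Lambda$ is weakly continuous. So $\mathbb M$ is Polish.

The $2n$ sample points of any copy of $A$ are almost surely distinct, by Lem. 2 and the non-atomicity of $\pi$. Hence the law of the $\ell$-scrambler belongs to $\mathbb M$ for large $\ell$, and $\mathbb M$ is nonempty.

The sets
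$$O_i=\Big\{\Lambda\in\mathbb M:\int a_n\,dQ_n^\Lambda>1-2^{-i}\text{ for some }n\ge i\Big\}$$
are open. We show next that they are dense.

**Step 3: inserting a revival.** Fix $\Lambda\in\mathbb M$, $n_0\ge i$ and $\eta>0$, and let $\Phi\sim\Lambda$. Choose $N\in\mathcal N$ with $N\ge n_0/\eta$, and let $K$ be the operator in (4). Pass all sample points of $A^\Phi$ independently through $K^\Phi$ and then through $L_j$. Given $\Phi$, the result is an i.i.d. sample from the reference chain
$$P_{\Phi,j}=L_j^*(K^*AK)^\Phi L_j\in\mathcal R.$$
Since the $L_j$ are contractions converging strongly to $I$, their adjoints also converge strongly to $I$. For large $j$, the following three statements hold.

1. *Averaged over $\Phi$, the law of the first $n_0$ new pairs is within $2\eta$ of $Q_{n_0}^\Lambda$ in total variation.* The probability that $K^\Phi$ moves any of the $2n_0$ points is at most $\eta$. Moreover, $Q_{n_0}^\Lambda$ has a density, and $(L_j^*)^{\otimes2n_0}\to I$ strongly in $L^1$. The last fact is clear on products of bounded functions and extends by contractivity.

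2. *The mean displacement of a point is at most $2\eta$.* It is bounded by $1/(2N)+\int d(x,y)\,\lambda_{L_j}(dx,dy)$. The integral vanishes because $L_j1_v\to1_v$ for every cell $v$.

3. *With probability at least $1-\eta$, we have $\langle q,P_{\Phi,j}^Nh\rangle>0.15$.* For each $\Phi\in\mathcal U$, (4) and (8) give $\lim_j\langle q,P_{\Phi,j}^N1_E\rangle\ge0.9/(2e)>0.16$. Now apply (7).

Fix such a $j$. Whenever the inequality in statement 3 holds, short-term consistency at horizon $N$ makes the alarm probability under $P_{\Phi,j}$ tend to one. By Fatou's lemma, there is $n\ge n_0$ with
$$\mathbb E\int a_n\,d\lambda_{P_{\Phi,j}}^{\otimes n}\ge1-2\eta.$$

**Step 4: removing the noise.** The operator $K^\Phi L_j$ has a density. Given $\Phi$, apply Lem. 3 to it and put $\Phi'=\Psi_m\circ\Phi$. Let $\Lambda'$ be the law of $\Phi'$.

By Lem. 3(i), the averaged data laws of $\Lambda'$ are absolutely continuous at all sample sizes. Use Lem. 3(ii) with $r=1$ and with $r=2n$, and dominated convergence in $\Phi$. For large $m$ this gives
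$$\mathbb E\,d(\Phi',\Phi)\le3\eta,\qquad d_{\rm TV}\big(Q_{n_0}^{\Lambda'},Q_{n_0}^\Lambda\big)\le3\eta,\qquad\int a_n\,dQ_n^{\Lambda'}\ge1-3\eta.$$
By marginalization, the second bound also holds at all sample sizes below $n_0$.

Now let $n_0\to\infty$ and $\eta\to0$. Then $\Phi'\to\Phi$ in probability, and $\Lambda'(\mathcal U)\to1$ because $\mathcal U$ is open. The conditioned laws $\Lambda'(\cdot\mid\mathcal U)$ therefore belong to $\mathbb M$, converge to $\Lambda$ in $\mathbb M$, and eventually lie in $O_i$. Thus $O_i$ is dense.

**Step 5: conclusion.** By Baire's theorem there is $\Lambda\in\bigcap_iO_i$. Choose $n_i\ge i$ with $\int(1-a_{n_i})\,dQ_{n_i}^\Lambda<2^{-i}$. By Tonelli's theorem,
$$\sum_i\int(1-a_{n_i})\,d\lambda_{A^\Phi}^{\otimes n_i}<\infty$$
for $\Lambda$-almost every $\Phi$. Every such $\Phi$ satisfies (9). ∎

### B.4 Proof of Theorem 4

**Universality is residual.** Fix $g\in C(\mathcal X)$ and $\eta>0$. The set of $k\in\mathbb K$ for which some finite combination of the functions $k(\cdot,x)$ lies at uniform distance less than $\eta$ from $g$ is open. It contains all universal kernels.

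Universal kernels are dense. Indeed, a compact metric space carries a universal kernel $k_*\in\mathbb K$, and $(1-s)k+sk_*$ is universal for every $k\in\mathbb K$ and $0<s\le1$. Intersecting over countably many pairs $(g,\eta)$ shows that (UK) is residual.

**Reduction to the filter.** Write $F_{k,\gamma}$ for the ridge filter of $k$. The operator $SS^*$ is the compression to $L^2_0$ of the integral operator of $k$. It is linear in $k$, and $F_{k,\gamma}$ is norm continuous in $k$.

Given a density $q$ and $f\in L^2_0$ with $\|f\|\le1$, define, for contractions $F$ on $L^2_0$,
$$\mathrm{dev}(F)=\sup_t\big|\langle q,[(FA)^t-A^t]f\rangle\big|.$$
This function is lower semicontinuous for strong convergence. We will find $q$, $f$ and $c>0$ such that, for a residual set of kernels,
$$\mathrm{dev}(F_{k,\gamma_n})>c\quad\text{for infinitely many }n.\tag{10}$$

This suffices. If $k$ is also universal, choose $h\in\mathcal H$ with $\|Sh-f\|\le c/(4\|q\|)$. For the $n$ in (10), we then have $\sup_t|\langle b_t,h\rangle|>c/2$. By (3), the theorem holds with $c_k=c/(4\|h\|_{\mathcal H})$.

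**Non-mixing systems.** Choose $q,f,c$ with $\limsup_t|\langle q,A^tf\rangle|>c>0$. Since $\|F_{k,\gamma}\|<1$, (10) holds for every kernel.

**Mixing systems: a bad filter.** Take $q,E,M_j,\mathcal N$ from Lem. 2. Put $f=1_E-\pi(E)$, $a=1/(40\|q\|)$ and $c=0.4a$.

Let $V\subset L^2_0$ be any finite-dimensional subspace. Let $\Pi_V$ be the projection onto it, and put $\Pi=I-\Pi_V$ on $L^2_0$. For $N\in\mathcal N$, define
$$\Delta=2I-M_{-N}-M_{-N}^*,\qquad F_\circ=I-\frac aN\,\Pi\Delta\Pi.$$
We have $\Delta1=0$ and $0\preceq\Delta\preceq4I$. Hence $0\preceq F_\circ\preceq I$, and $F_\circ=I$ on $V$.

In the expansion of $(F_\circ A)^N$ in powers of $a$, the terms of order at least two have total norm at most $e^{4a}-1-4a\le16a^2$. Therefore
$$\mathrm{dev}(F_\circ)\ge-\frac aN\sum_{s=0}^{N-1}\big\langle\Pi A^{*s}(q-1),\Delta\Pi A^{N-s}f\big\rangle-16a^2\|q\|.$$
Mixing gives $\|\Pi_VA^{*s}(q-1)\|\to0$ and $\|\Pi_VA^sf\|\to0$. Deleting both projections $\Pi$ thus changes the average by $o(1)$ as $N\to\infty$.

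After this deletion, we use $\Delta1=0$ and the fact that $M_{-N}^*$ preserves positivity. Each term, with its minus sign, becomes
$$-\langle A^{*s}q,\Delta A^{N-s}1_E\rangle\ge\langle q,M_01_E\rangle-2\langle q,A^N1_E\rangle>0.86.$$
For large $N\in\mathcal N$, it follows that $\mathrm{dev}(F_\circ)\ge0.85a-0.4a>c$.

**Mixing systems: realizing the filter.** Finite-rank kernels $k_0$ with $\sup_xk_0(x,x)<1$ are dense in $\mathbb K$. To see this, take a fine partition of unity $(\varphi_u)$ with points $x_u$ in the supports, and slightly shrink $\sum_{u,v}\varphi_u(x)\varphi_v(y)k(x_u,x_v)$.

Fix such a $k_0$. Let $V$ be the range of its operator $SS^*$, which is spanned by finitely many continuous functions, and take $F_\circ$ as above.

Choose finite-dimensional spaces $W$ of continuous functions, increasing to a dense subspace of $L^2_0\ominus V$. Put $F_W=(1-\eta)\Pi_WF_\circ\Pi_W$. As $W$ increases and $\eta\downarrow0$, the operators $\Pi_V+F_W$ converge strongly to $F_\circ$. We may therefore fix $W$ and $\eta>0$ with $\mathrm{dev}(\Pi_V+F_W)>c$.

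Let $(\sigma_l,w_l)$ be orthonormal eigenpairs of $F_W$ on $W$, so that $0\le\sigma_l<1$. Define
$$k^{(n)}(x,y)=k_0(x,y)+\gamma_n\sum_l\frac{\sigma_l}{1-\sigma_l}w_l(x)w_l(y).$$
These kernels converge uniformly to $k_0$ and belong to $\mathbb K$ for large $n$. Since $V\perp W$,
$$F_{k^{(n)},\gamma_n}=F_{k_0,\gamma_n}+F_W\longrightarrow\Pi_V+F_W$$
in norm. Hence $\mathrm{dev}(F_{k^{(n)},\gamma_n})>c$ for all large $n$.

For every $i$, the open set $\bigcup_{n\ge i}\{k:\mathrm{dev}(F_{k,\gamma_n})>c\}$ is therefore dense in $\mathbb K$. On the intersection of these sets, (10) holds. ∎
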